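# Shared Seeds in Multi-Fidelity Architecture Evaluation: A Majorizing-Measure Theorem for Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Training runs that share a random seed have correlated errors, which can make them cheaper to compare. Lemma and Detective ask whether this can improve capacity-aware multi-fidelity best-arm identification. We determine the worst-case limit of the improvement. We assume a known bias envelope, a dyadic ladder of bias tolerances, real-valued scores, and a known metric $d$ bounding the sub-Gaussian size of noise differences on a common seed. Suppose that $d$ is regular along the ladder and that $d^p$ is a metric for some $p>1$. Then the minimax cost of $(\varepsilon,\delta)$-correct selection is

$$\Theta\big(C+\Gamma^2\varepsilon^{-2}\log(1/\delta)\big).$$

Here $C$ is the cost of training each architecture once to bias $\Theta(\varepsilon)$, and $\Gamma$ is an explicit cost-weighted majorizing-measure functional. The constants depend only on $p$ and the bias exponent. The lower bound uses Gaussian noise and allows arbitrary adaptive reuse of seeds. The matching algorithm uses each seed twice and takes no union bound over architectures. For $p=1$ the lower bound loses one logarithm, and an example shows that this loss is necessary.

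## Table of Contents

1. Introduction and Motivation
2. Related Work
3. Problem Setup and Preliminaries
4. Why No Seed Schedule Can Do Better
5. PACE: Proportional Allocation with Clocked Elimination
6. Main Upper Bound and Minimax Optimality
7. Worked Instances
8. Discussion, Limitations, and Extensions
9. Conclusion

## 1 Introduction and Motivation

An architecture search pays for two kinds of error. Short training underestimates terminal accuracy, so runs must be long. Scores fluctuate, so runs must be repeated. Lemma and Detective [1] model this with a one-sided bias of at most $g(s(x))f^{-\alpha}$ and a cost of $\kappa(x)f$ for training architecture $x$ to fidelity $f$. For their algorithm CASH they state the bound

$$\tilde O\Big(\sum_{x\ne x^*}\kappa(x)\big(g(s(x))/\Delta_x\big)^{1/\alpha}+\sum_{x\ne x^*}\kappa(x)\sigma^2/\Delta_x^2\Big),\tag{1}$$

where $\Delta_x$ is the gap to the best arm. Their open problem (iv) asks how to exploit randomness shared between evaluations while keeping the correctness guarantee.

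This question also governs the form of (1). With independent noise, the repetitions must be made at high fidelity, so the two costs multiply in the worst case (Section 7). With shared seeds, a short run can cancel noise in a long run, and a small model can cancel noise in a large one. One accurate comparison can also serve a whole cluster of architectures. These savings occur at many scales at once.

We show that a single quantity accounts for all of them. Let $B(x,r)$ be the set of architectures within noise distance $r$ of $x$, and let $D$ be the noise diameter. Let $\chi(x,r)$ be the price of the cheapest evaluation within noise distance $r$ of a sufficiently long run of $x$. Define

$$\Gamma=\min_\pi\max_x\int_0^D\sqrt{\frac{\chi(x,r)}{\pi(B(x,r))}}\,dr,$$

where $\pi$ ranges over probability measures on the architectures. All results below use the model of Section 3.

**A lower bound.** If the metric is ladder-regular and $d^p$ is a metric for some $p>1$, every correct algorithm has worst-case cost $\Omega(C+\Gamma^2\varepsilon^{-2}\log(1/\delta))$ (Theorem 4.1). No dimension bound is assumed, and costs may vary arbitrarily between architectures.

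**A matching algorithm.** For every metric, the algorithm PACE attains a bound of this form with a deterministic budget (Theorem 6.2). Under the hypotheses of the lower bound, the two agree up to constants (Theorem 6.3).

**A phase transition.** Suppose noise differences scale as $|s-s'|^H$ along an evenly filled capacity axis, with $H<1$, and decay as $f^{-\gamma}$ along training. With equal unit costs and envelopes, the noise term for the whole search is of the order of one lowest-fidelity two-arm test exactly when $1/H+1/\gamma<2$ (Corollary 7.1). This is a factor $N$, the number of architectures, below the noise term of (1) at gaps $\varepsilon$.

## 2 Related Work

**Multi-fidelity bandits.** Kandasamy et al. [2] introduced bandits with biased cheap observations. Poiani et al. [3, 4] studied identification, and [4] gives the optimal instance-dependent cost as $\delta\to0$. Observations in these works are independent.

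**Common random numbers.** Seed sharing is classical in ranking and selection [5]. The closest bandit work is by Saad, Blanchard and Verzelen [6]. They adapt to an unknown covariance at one fidelity and unit cost, and obtain gap-dependent bounds from pairwise tests. Their lower bounds are sharp up to logarithms for a restricted correlation structure, and they leave general covariances open. Telescoping over coupled fidelities is the idea of multilevel Monte Carlo [7, 8].

**Removing the union bound.** For independent unit-cost arms, median elimination attains the optimal $\Theta(N\varepsilon^{-2}\log(1/\delta))$ [9, 10]. Di Castro, Gentile and Mannor [11] select a best node from noisy differences along a tree, with a union bound over its leaves. Maiti, Xu and Jamieson [12] study the gain from adaptivity in linear bandits. Their bound for general finite arm sets keeps a logarithm of the number of arms per dimension.

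**Majorizing measures.** With constant costs, $\Gamma$ is the functional that Talagrand [13] and Bednorz [14, 15] use for processes with bounded second-moment increments. The condition on $d^p$, the integral test functions, and the passage from a measure to a tree come from that theory. Equalizing a majorizing measure by a fixed-point argument is also known; see Mendel and Naor [16]. Our change of measure combines the standard bandit argument [17] with averaging over alternatives, as in adaptive sensing [18].

**What is new.** To our knowledge, no constant-factor minimax characterization of selection with shared seeds was known for this class of metrics, even at one fidelity and unit cost. The two main new ingredients are a Gaussian field in which a query's information is bounded by its price, and a sampling rule that removes the union bound on any tree.

## 3 Problem Setup and Preliminaries

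**Fidelities and costs.** Let $|\mathcal X|=N\ge2$ and $\alpha\in(0,1]$. As in the analysis of CASH, each architecture has a known valid envelope constant $g_x>0$. We use the fidelities selected by its budget rule at tolerances $2^{-j}$:

$$f_j(x)=(2^jg_x)^{1/\alpha},\qquad c(x,j)=\kappa(x)f_j(x),\qquad j=0,1,2,\dots$$

We call $j$ a *rung* and $v=(x,j)$ a *configuration*. The unknown means $m(x,j)\in[0,1]$ are nondecreasing in $j$. The terminal values $\mu_x\in[0,1]$ satisfy

$$0\le\mu_x-m(x,j)\le2^{-j}.$$

**Seeds and noise.** A query names a configuration $v$ and a seed $\omega\in\mathbb N$. It costs $c(v)$ and returns the real number

$$Y(v,\omega)=m(v)+\xi_\omega(v).$$

The centered fields $\xi_1,\xi_2,\dots$ are i.i.d. with unknown law. Each $\xi_\omega(v)$ is $\sigma^2$-sub-Gaussian, and

$$\xi_\omega(u)-\xi_\omega(v)\ \text{ is }d(u,v)^2\text{-sub-Gaussian}$$

for a known metric $d$ on configurations. We take $d\le2\sigma$, since the marginal assumption already gives that bound. An algorithm that never repeats a seed sees independent observations, as in [1].

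**Objective.** An algorithm is $(\varepsilon,\delta)$-correct if, on every such instance, it returns $\hat x$ with $\mu_{\hat x}\ge\max_x\mu_x-\varepsilon$ with probability at least $1-\delta$. Let $\mathrm{Opt}(\varepsilon,\delta)$ be the infimum of the worst-case expected cost over correct algorithms. Throughout, $0<\varepsilon\le1/12$ and $0<\delta\le1/8$.

**Conditions on the metric.** We call $d$ *ladder-regular* if the shift $(x,j)\mapsto(x,j+1)$ and every truncation $(x,j)\mapsto(x,\min(j,J))$ are 2-Lipschitz.

We also fix $p\ge1$ such that $d^p$ is a metric. The value $p=1$ is always allowed. The value $p=2$ applies when variance bounds add along a sequence of architecture edits. For a hierarchical (ultrametric) noise model, every $p$ is allowed.

**The functional.** Fix a rung $J$, put $V=\mathcal X\times\{0,\dots,J\}$, and identify $x$ with $(x,J)$. Let $D$ be the diameter of $\mathcal X$ under this identification, and set

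$$B(x,r)=\{y\in\mathcal X:d(x,y)\le r\},\qquad \chi(x,r)=\min\{c(v):v\in V,\ d(x,v)\le r\}.$$

For a probability measure $\pi$ on $\mathcal X$, write

$$h(x,r)=\sqrt{\frac{\chi(x,r)}{\pi(B(x,r))}},\qquad I_\pi(x)=\int_0^Dh(x,r)\,dr.$$

The function $h$ is nonincreasing in $r$. The map $\pi\mapsto1/I_\pi(x)$ is continuous on the simplex and vanishes exactly when $\pi(x)=0$. Hence the minimum below is attained at a measure of full support:

$$\Gamma_J=\min_\pi\max_xI_\pi(x),\qquad C_J=\sum_xc(x,J).$$

Finally, let $A$ be the ratio of the largest to the smallest positive distance in $V$, and put

$$\Lambda=\sum_{0\le i\le\log_2A}4^{-i(p-1)}.$$

Then $1\le\Lambda\le1+\log_2A$. If $p>1$, then also $\Lambda\le(1-4^{1-p})^{-1}$.

## 4 Why No Seed Schedule Can Do Better

An algorithm may run many configurations on one seed and choose each after seeing the others. The hard instance must limit what it learns from all such combinations.

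**Theorem 4.1 (Lower bound).** *Let $d$ be ladder-regular, and let $J$ satisfy $6\varepsilon\le2^{-J}<12\varepsilon$. Then*

$$\mathrm{Opt}(\varepsilon,\delta)\ge\max\Big\{(1-2\delta)C_J,\ \frac{\Gamma_J^2}{4356\,\Lambda\,\varepsilon^2}\log\frac1{4\delta}\Big\}.$$

*The second bound holds for a single Gaussian noise law, even when that law is disclosed to the algorithm.*

**An equalizing measure.** Consider the closed subsets of the simplex

$$F_x=\{\pi:1/I_\pi(x)=\max_y1/I_\pi(y)\}.$$

The maximum is always attained in the support of $\pi$. So the face spanned by any $S\subseteq\mathcal X$ is covered by $\bigcup_{x\in S}F_x$. By the Knaster–Kuratowski–Mazurkiewicz lemma, closed sets with this covering property have a common point. For this section, let $\pi$ be such a point. It has full support, and $I_\pi(x)$ equals one value $I\ge\Gamma_J$ for all $x$.

**An embedding that records price.** Let $\mathcal H=L^2(\mathcal X\times[0,\max_Vc],\,\pi\otimes dt)$. Define

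$$e_r(z,t)=\frac{\mathbf 1\{t\le\chi(z,r)\}}{\sqrt{\chi(z,r)\,\pi(B(z,r))}},$$

so that $\int e_r(z,t)\,dt=h(z,r)$ and $\int e_r(z,t)^2dt=1/\pi(B(z,r))$. For $v\in V$ and $z\in\mathcal X$, set

$$a_v(z,t)=\int_0^D\mathbf 1\{r\ge3d(v,z)\}\,e_r(z,t)\,dr,\qquad b_z(y,t)=\frac{\mathbf 1\{y=z\}}{\pi(z)},$$

and let $\Phi_z(v)=\langle a_v,b_z\rangle$.

**Lemma 4.2.** *For all $u,v\in V$ and $z\in\mathcal X$:*

1. *$0\le\Phi_z\le I$, $\ \Phi_z(z)=I$, and $\Phi_z(y)=0$ for some $y\in\mathcal X$.*
2. *$a_v(z,t)=0$ whenever $t>c(v)$.*
3. *$\|a_v\|\le D$.*
4. *$\|a_u-a_v\|\le11\sqrt\Lambda\,d(u,v)$.*

*Proof.* We have $\Phi_z(v)=\int_0^D\mathbf 1\{r\ge3d(v,z)\}h(z,r)\,dr$, and some $y$ has $d(y,z)\ge D/2$. This gives part 1. If $r\ge3d(v,z)$, then $\chi(z,r)\le c(v)$, which gives part 2.

For fixed $r$, the set $E=\{z:3d(v,z)\le r\}$ lies in $B(z,r)$ for each $z\in E$. The integrand defining $a_v$ therefore has squared norm

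$$\sum_{z\in E}\frac{\pi(z)}{\pi(B(z,r))}\le1.$$

Minkowski's inequality gives part 3.

For part 4, let $\ell=d(u,v)>0$. By the same estimate, the range $r\le3\ell$ contributes norm at most $6\ell$ to $a_u-a_v$. Let $R$ be the contribution of $r>3\ell$, and put

$$\rho(z)=\max\{\ell,\ \min(d(z,u),d(z,v))\}.$$

Since $d^p$ is a metric,

$$\max(d(z,u),d(z,v))\le(\rho^p+\ell^p)^{1/p}\le\rho+\ell(\ell/\rho)^{p-1}.$$

So, for $r>3\ell$, the two indicators can differ only on an interval of length $3\ell(\ell/\rho)^{p-1}$ starting at $3\rho$. By Minkowski's inequality,

$$\int R(z,t)^2dt\le\frac{9\ell^2(\ell/\rho(z))^{2p-2}}{\pi(B(z,3\rho(z)))}.$$

Classify each $z$ by which of $u,v$ is nearer, and by the integer $i$ with $2^i\ell\le\rho(z)<2^{i+1}\ell$. Here $0\le i\le\log_2A$. Two members of one class satisfy $d(z,z')\le\rho(z)+\rho(z')\le3\rho(z)$. Each class thus lies in $B(z,3\rho(z))$ for each of its members, and contributes at most $9\ell^24^{-i(p-1)}$ to $\|R\|^2$.

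Hence $\|R\|^2\le18\Lambda\ell^2$. Part 4 follows from $6+\sqrt{18\Lambda}\le11\sqrt\Lambda$. ∎

**Proof of Theorem 4.1.** Extend every function on $V$ to higher rungs by its value at rung $J$.

*Step 1: admissible means.* Let $\phi$ be a function on $V$ whose values all lie in $[0,3\varepsilon]$, or all lie in $[-3\varepsilon,0]$. Define

$$\mu_x=\tfrac34+\phi(x,J),\qquad m(x,j)=\tfrac34-2^{-j-1}+\phi(x,j).$$

These numbers lie in $[0,1]$. For $j\ge J$, the bias is $2^{-j-1}$. For $j<J$, the bias is within $3\varepsilon$ of $2^{-j-1}$, and $m(x,j+1)-m(x,j)\ge2^{-j-2}-3\varepsilon$. Since $3\varepsilon\le2^{-J-1}$, both the envelope and monotonicity hold.

Write $\mathbb P_0,\mathbb E_0$ for the instance $\phi=0$. We may assume that the expected cost there is finite. Prices are bounded below, so the expected number of queries is finite too.

*Step 2: the training term.* Take zero noise, fix $x$, and consider $\phi=\pm3\varepsilon\mathbf 1_{\{(x,J)\}}$. Under the plus sign, $x$ is the only correct answer. Under the minus sign, it is incorrect.

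A run that never queries $x$ at a rung $j\ge J$ proceeds identically under both signs and under $\phi=0$. Such runs therefore have $\mathbb P_0$-probability at most $2\delta$. Summing over $x$ gives $\mathbb E_0[\mathrm{Cost}]\ge(1-2\delta)C_J$.

*Step 3: the Gaussian instances.* Put $L=22\sqrt\Lambda$. Let $G_\omega$ be independent standard Gaussian vectors in the span of the $a_v$, and set

$$\xi_\omega(v)=\langle G_\omega,a_v\rangle/L.$$

This noise is admissible by parts 3 and 4 of Lemma 4.2, since $D\le2\sigma$ and truncation is 2-Lipschitz.

Let $\lambda=3\varepsilon/I$, and let $\mathbb P_{z,\pm}$ be the law of the transcript when $\phi=\pm\lambda\Phi_z$. By part 1, a correct answer $y$ has $\lambda\Phi_z(y)\ge2\varepsilon$ under the plus sign, and $\lambda\Phi_z(y)\le\varepsilon$ under the minus sign. These two sets of answers are disjoint, so one has $\mathbb P_0$-probability at most $1/2$. For the corresponding sign, data processing gives

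$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{z,\pm})\ge\mathrm{kl}(\tfrac12,1-\delta)\ge\tfrac12\log\tfrac1{4\delta}.\tag{2}$$

*Step 4: information per unit cost.* After subtracting the null mean and multiplying by $L$, a query $(v,\omega)$ returns $\langle G_\omega,a_v\rangle$ under $\mathbb P_0$. Under $\mathbb P_{z,\pm}$ it returns $\langle G_\omega\pm\lambda Lb_z,a_v\rangle$.

Orthogonalize $a_v$ against the vectors already queried on seed $\omega$. If nothing remains, the answer is the same function of the past under both laws. Otherwise let $e$ be the normalized remainder. The conditional divergence of the answer is then $\frac12\lambda^2L^2\langle e,b_z\rangle^2$. The chain rule gives, for either sign,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{z,\pm})=\tfrac12\lambda^2L^2\,\mathbb E_0\sum_\omega\|\Pi_\omega b_z\|^2.\tag{3}$$

Here $\Pi_\omega$ projects onto the span of $\{a_v:v\in S_\omega\}$, and $S_\omega$ is the final set of configurations queried on seed $\omega$.

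The projection does not depend on the order of the queries. Compute it by Gram–Schmidt in order of increasing price. By part 2 of Lemma 4.2, the unit vector $e$ contributed by $v$, if any, vanishes for $t>c(v)$. By Cauchy–Schwarz,

$$\sum_z\pi(z)\langle e,b_z\rangle^2=\sum_z\pi(z)\Big(\int e(z,t)\,dt\Big)^2\le c(v)\|e\|^2=c(v).$$

Thus $\sum_z\pi(z)\|\Pi_\omega b_z\|^2\le\sum_{v\in S_\omega}c(v)$. Averaging (2) and (3) over $z\sim\pi$ yields

$$\log\tfrac1{4\delta}\le\lambda^2L^2\,\mathbb E_0[\mathrm{Cost}].$$

Finally, $\lambda^2L^2=4356\Lambda\varepsilon^2/I^2$ and $I\ge\Gamma_J$. ∎

## 5 PACE: Proportional Allocation with Clocked Elimination

PACE writes each architecture's score as a sum of paired differences along a tree. It then decides adaptively how precisely to measure each difference. In this section $d$ and $J$ are arbitrary, $\Gamma=\Gamma_J$, and $\pi$ attains the minimum defining $\Gamma$.

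**The comparison tree.** We first bound the price of a separated set. Write $\bar h(s)=\sum_x\pi(x)h(x,s)$, so that $\int_0^D\bar h\le\Gamma$.

**Lemma 5.1.** *Suppose $\mathcal N\subseteq\mathcal X$ has pairwise distances greater than $4r$, and put $s_i=2^{-i}r$. Then*

$$r\sum_{z\in\mathcal N}\sqrt{\chi(z,2r)\,\pi(B(z,r))}\le4\sum_{i\ge1}2^{-i}s_i\bar h(s_i).$$

*Proof.* For $r\le t\le2r$, let $Q(t)=\sum_{z\in\mathcal N}\sqrt{\chi(z,2r)\pi(B(z,t))}$. If $t+s\le2r$ and $x\in B(z,t)$, then $\chi(x,s)\ge\chi(z,2r)$ and $B(x,s)\subseteq B(z,t+s)$. The balls $B(z,t)$ are disjoint, so

$$\bar h(s)\ge\sum_{z\in\mathcal N}\pi(B(z,t))\sqrt{\frac{\chi(z,2r)}{\pi(B(z,t+s))}}\ge\frac{Q(t)^2}{Q(t+s)},$$

where the second step is Cauchy–Schwarz.

Start from $t=r$ and apply this successively with $s=s_1,s_2,\dots$. Since $Q$ is bounded, we obtain $Q(r)\le\prod_i\bar h(s_i)^{2^{-i}}$. Also $r=4\prod_is_i^{2^{-i}}$, because $\sum_ii2^{-i}=2$. Multiply these two relations and apply the weighted AM–GM inequality. ∎

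In a rooted tree, let $u^-$ be the parent of $u$. Let $\mathrm{path}(x)$ be the set of non-root nodes on the path to leaf $x$.

**Lemma 5.2.** *There is a rooted tree with leaf set $\mathcal X$, a configuration $v(u)\in V$ at each node, and a number $n_u>0$ at each non-root node, such that $v(x)=(x,J)$ at every leaf and the following hold. With $\ell_u=d(v(u),v(u^-))$ and $c_u=c(v(u))+c(v(u^-))$,*

$$\max_x\sum_{u\in\mathrm{path}(x)}\frac{\ell_u^2}{n_u}\le1,\qquad W:=\sum_uc_un_u\le2^{23}\Gamma^2,\qquad\sum_{u:\,\ell_u>0}c_u\le4C_J.\tag{4}$$

*Proof.* Let $r_k=16^{-k}D$, and choose $K\ge1$ with $4r_K$ below every positive distance in $V$. Put

$$\psi_k(z)=\sqrt{\chi(z,2r_k)/\pi(B(z,r_k))}.$$

*Nodes.* Set $\mathcal N_K=\mathcal X$. For $k=K-1,\dots,0$, scan $\mathcal N_{k+1}$ in increasing order of $\psi_k$. Keep a point in $\mathcal N_k$ if it is farther than $4r_k$ from every point already kept.

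The nodes are the pairs $(k,z)$ with $z\in\mathcal N_k$. The parent of $(k+1,y)$ is $(k,y)$ if $y$ was kept, and otherwise $(k,z)$ for a point $z$ that blocked $y$. In either case its parent $(k,z)$ satisfies

$$d(y,z)\le4r_k,\qquad\psi_k(z)\le\psi_k(y).$$

The set $\mathcal N_0$ has one point, which gives the root.

*Configurations.* Work upward from the leaves. At $u=(k,z)$, choose a child with the cheapest configuration and call it the *heir*. If that configuration costs at most $2\chi(z,2r_k)$, let $u$ inherit it. Otherwise give $u$ a configuration attaining $\chi(z,2r_k)$.

Every node $u=(k,z)$, including each leaf, now has $c(v(u))\le2\chi(z,2r_k)$. No parent is more expensive than any of its children. Induction gives $d(v(u),z)\le8r_k$, since $8r_{k+1}+4r_k\le8r_k$. For non-root nodes, therefore,

$$c_u\le2c(v(u))\le4\chi(z,2r_k),\qquad\ell_u\le8r_k+12r_{k-1}\le2^8r_k.$$

Set $n_u=2^{18}\Gamma r_k/\psi_k(z)$.

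*First inequality.* Let $(k,x_k)$ be the nodes on the path to $x$. For $k<K$ we have $d(x,x_{k+1})\le4r_k/15$, so

$$\psi_k(x_k)\le\psi_k(x_{k+1})\le h(x,r_k/2).$$

Also $\psi_K(x)\le h(x,r_K/2)$. The intervals $[r_k/4,r_k/2]$ are disjoint, so $\sum_kr_k\psi_k(x_k)\le4I_\pi(x)\le4\Gamma$. The inequality follows from $\ell_u^2/n_u\le r_k\psi_k(z)/(4\Gamma)$.

*Second inequality.* We have

$$c_un_u\le2^{20}\Gamma\,r_k\sqrt{\chi(z,2r_k)\pi(B(z,r_k))}.$$

Apply Lemma 5.1 at each level $k$. For fixed $i$, the intervals $[s/2,s]$ with $s=2^{-i}r_k$ are disjoint, so the terms $s\bar h(s)$ sum over $k$ to at most $2\Gamma$. Hence $W\le2^{20}\Gamma\cdot8\Gamma$.

*Third inequality.* The links from heirs to their parents partition the nodes into upward chains, one from each leaf. Along the chain from $x$, each change of configuration at least halves the price. Its distinct configurations therefore cost at most $2c(x,J)$ in total. Only the last node in a run of equal configurations can have $\ell_u>0$, and $c_u\le2c(v(u))$. Sum over $x$. ∎

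**Paired samples.** Each non-root node $u$ has a stream of samples

$$Y(v(u),\omega)-Y(v(u^-),\omega).$$

Every sample of every stream has its own seed. A sample is bought for $c_u$ when first needed, and is then stored. If $\ell_u=0$, the samples are zero and cost nothing.

Let $Z_u(P)$ be the average of the first $\lceil Pn_u\rceil$ samples, and let $\mathrm{err}_u(P)=Z_u(P)-\mathbb EZ_u(P)$. These errors are independent across nodes, and $\mathrm{err}_u(P)$ is $\ell_u^2/(Pn_u)$-sub-Gaussian. The means along $\mathrm{path}(x)$ telescope to

$$M(x)=m(x,J)-m(v(\mathrm{root}))\in[-1,1].$$

**Weights.** Put $w_u=c_un_u$ and $w_{\rm root}=0$. Let $W_u$ be the total weight of $u$ and its descendants. Consider a random descent from the root that chooses each child $u$ with probability proportional to $W_u$. Let $\nu(u)>0$ be the probability that it visits $u$.

**The threshold test.** The procedure $\mathrm{Probe}(\theta,\eta,\zeta)$ looks for a leaf of value about $\theta$ or more. Put $P=32\eta^{-2}\log(1/\zeta)$. Every node has a clock $t_u$, initially 1. When the clock of a non-root node reaches $8^i$, including $i=0$ at the start, the procedure reads $Z_u(8^iP)$.

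A *staircase* for $x$ assigns integers $i_u\ge0$ to $\mathrm{path}(x)$, nondecreasing toward the leaf. Its *value* is $\sum_uZ_u(8^{i_u}P)$. It is *available* once $t_u\ge8^{i_u}$ at every node of the path.

The procedure follows three rules.

1. **Elimination.** A leaf dies as soon as it has an available staircase of value below $\theta$. A node is live while its subtree contains a live leaf.
2. **Allocation.** While the root is live, its clock runs at speed 1. Dead nodes stop. The live children of a live node $u$ all run at speed
$$\dot t_u\cdot\frac{\sum_{a\text{ child of }u}W_a}{\sum_{a\text{ live child of }u}W_a}.$$
3. **Output.** If all leaves die by the time the root clock reaches 2, return NONE. Otherwise stop at that time and return leaf $x$ with probability $\nu(x)(t_x-1)$.

Rule 2 makes the speed of each internal node the weighted average of its children's speeds. Induction from the leaves gives

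$$\sum_{a\text{ in the subtree of }u}w_a\dot t_a=W_u\dot t_u,\qquad\sum_{\text{leaves }x\text{ in the subtree of }u}\nu(x)\dot t_x=\nu(u)\dot t_u.\tag{5}$$

In particular, the probabilities in Rule 3 sum to one. Speeds change only when a leaf dies, and $\dot t_u\le1/\nu(u)$. The procedure therefore consists of finitely many events.

**The outer search.** PACE starts with $[\mathrm{lo},\mathrm{hi}]=[-1,1]$ and an arbitrary incumbent. Let $n$ be the least integer with $2(3/4)^n\le\varepsilon/2$. At stage $k=1,\dots,n$, it calls Probe with

$$\theta=\frac{\mathrm{lo}+\mathrm{hi}}2,\qquad\eta=\frac{\mathrm{hi}-\mathrm{lo}}4,\qquad\zeta=\frac{\delta}{36\cdot2^{\,n-k+1}}.$$

If a leaf is returned, it becomes the incumbent and $\mathrm{lo}\leftarrow\theta-\eta$. Otherwise $\mathrm{hi}\leftarrow\theta+\eta$. Each call resets the clocks and revives all leaves, but reuses the stored samples. PACE outputs the final incumbent.

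## 6 Main Upper Bound and Minimax Optimality

**Correctness of the test.** Many paths may carry large errors at once. The analysis needs only a bound for one optimal path and an average over a $\nu$-random path.

**Lemma 6.1.** *Fix $\eta>0$ and $0<\zeta\le1/16$. With probability at least $1-36\zeta$, Probe either returns a leaf with $M(x)\ge\theta-\eta$, or returns NONE while $\max_xM(x)<\theta+\eta$. This holds even if $\theta$ depends on the sample streams.*

*Proof.* Put $\eta_i=2^{-i-1}\eta$, so that $\sum_{i\ge0}\eta_i=\eta$. Call $i$ *bad for $x$* if some contiguous segment of $\mathrm{path}(x)$ has

$$\Big|\sum_u\mathrm{err}_u(8^iP)\Big|>\eta_i.$$

In that case some initial partial sum along the path exceeds $\eta_i/2$ in absolute value. By (4) and the maximal inequality for independent sub-Gaussian sums,

$$\mathbb P(i\text{ is bad for }x)\le2\exp(-8^iP\eta_i^2/8)=2\zeta^{2^i}\le2\zeta^{i+1}.\tag{6}$$

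*An optimal leaf survives.* Fix a maximizer $x^*$ of $M$. With probability at least $1-4\zeta$, no integer is bad for $x^*$. In a staircase, the nodes with a given label form a segment. So on this event every staircase for $x^*$ has value at least $M(x^*)-\eta$. If $M(x^*)\ge\theta+\eta$, then $x^*$ never dies.

*A reference labelling.* For the analysis only, label the tree from the top, giving the root label 0. Suppose the parent of $u$ has label $i$. Add up $\mathrm{err}_a(8^iP)$ over $a=u$ and the non-root ancestors $a$ of $u$ that have label $i$.

- If the sum is at most $\eta_i$, give $u$ label $i$.
- Otherwise give $u$ the least $i'>i$ with $\mathrm{err}_u(8^{i'}P)\le\eta_{i'}$. By (6), one exists almost surely.

This labelling does not depend on $\theta$. On any path, the nodes labelled $i$ have total error at most $\eta_i$. So it gives every leaf $x$ a staircase of value at most $M(x)+\eta$.

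If $x$ has label at least $i\ge1$, then label $i-1$ was abandoned or skipped on its path. Thus $i-1$ is bad for $x$. Define

$$\Xi=\sum_{i\ge1}8^i\sum_{x:\,\mathrm{label}(x)\ge i}\nu(x).$$

By (6), $\mathbb E\,\Xi\le2\sum_{i\ge1}(8\zeta)^i\le32\zeta$.

*Poor leaves receive little time.* Call $x$ *poor* if $M(x)<\theta-\eta$. A live child has always run at least as fast as its parent. Clocks are therefore nondecreasing along the path to any live leaf.

Let $A_i$ be the set of nodes whose label is at least $i$ and whose parent's label is below $i$. The subtrees rooted in $A_i$ are disjoint. Their leaves are exactly those with label at least $i$.

Suppose a poor leaf $x$ is live. Its reference staircase has value below $\theta$, so that staircase is not yet available. Hence some $u\in\mathrm{path}(x)$ has label $i\ge1$ and $t_u<8^i$. The node $a\in A_i$ on this path is $u$ or an ancestor of $u$, so $t_a\le t_u<8^i$. By (5), at almost every time,

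$$\sum_{x\text{ poor}}\nu(x)\dot t_x\le\sum_{i\ge1}\sum_{a\in A_i}\nu(a)\,\dot t_a\,\mathbf 1\{t_a<8^i\}.$$

Integrating over the run gives

$$\sum_{x\text{ poor}}\nu(x)(t_x-1)\le\sum_{i\ge1}8^i\sum_{a\in A_i}\nu(a)=\Xi.$$

Conditionally on the streams and on $\theta$, Rule 3 therefore returns a poor leaf with probability at most $\Xi$. The total failure probability is at most $4\zeta+32\zeta$. ∎

**Theorem 6.2 (Upper bound).** *For any metric $d$ and any rung $J$ with $2^{-J}\le\varepsilon/2$, PACE is $(\varepsilon,\delta)$-correct. On every run its cost is at most*

$$4C_J+K_0\,\Gamma_J^2\,\varepsilon^{-2}\log(1/\delta),$$

*where $K_0$ is a universal constant.*

*Proof.* Each stage multiplies $\mathrm{hi}-\mathrm{lo}$ by $3/4$, so the values of $\eta$ and $\zeta$ are deterministic. By Lemma 6.1, all stages succeed with probability at least $1-\delta$. Successful stages preserve $M(\text{incumbent})\ge\mathrm{lo}$ and $\max M\le\mathrm{hi}$. The output then satisfies

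$$\mu_{\hat x}\ge m(\hat x,J)\ge\max_xm(x,J)-\varepsilon/2\ge\max_x\mu_x-\varepsilon.$$

For the cost, (5) shows that each call ends with $\sum_uw_ut_u\le2W$. That call reads at most the first $1+t_uPn_u$ samples of stream $u$. Samples are stored, so the additive 1 is paid only once over all calls. By (4), the total cost is at most

$$4C_J+2W\sum_{k=1}^nP_k,$$

where $P_k$ is the value of $P$ at stage $k$. By minimality of $n$, stage $k$ has $\eta>(\varepsilon/8)(4/3)^{n-k}$. Hence

$$\sum_kP_k\le\frac{2048}{\varepsilon^2}\sum_{i\ge0}\Big(\frac9{16}\Big)^i\log\frac{36\cdot2^{i+1}}\delta=O\Big(\frac{\log(1/\delta)}{\varepsilon^2}\Big).$$

Now use $W\le2^{23}\Gamma_J^2$. ∎

**Matching the two bounds.**

**Theorem 6.3 (Minimax cost).** *Suppose $d$ is ladder-regular and $d^p$ is a metric for some $p>1$. Let $J$ satisfy $6\varepsilon\le2^{-J}<12\varepsilon$. Then*

$$\mathrm{Opt}(\varepsilon,\delta)\asymp\sum_x\kappa(x)\Big(\frac{g_x}\varepsilon\Big)^{1/\alpha}+\frac{\Gamma_J^2}{\varepsilon^2}\log\frac1\delta,$$

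*with constants depending only on $\alpha$ and $p$.*

*Proof.* The first term is comparable to $C_J$, and $\Lambda$ is bounded in terms of $p$. So Theorem 4.1 gives the lower bound.

For the upper bound, apply Theorem 6.2 at rung $J+5$, where $2^{-J-5}<\varepsilon/2$. It remains to compare consecutive rungs, which we mark by subscripts. The shift is 2-Lipschitz and multiplies prices by $2^{1/\alpha}$. Thus

$$D_{J+1}\le2D_J,\qquad B_{J+1}(x,2r)\supseteq B_J(x,r),\qquad\chi_{J+1}(x,2r)\le2^{1/\alpha}\chi_J(x,r).$$

A change of variable gives $\Gamma_{J+1}\le2^{1+1/(2\alpha)}\Gamma_J$. Also $C_{J+1}=2^{1/\alpha}C_J$. Apply both relations five times. ∎

## 7 Worked Instances

Here $J$ is as in Theorem 6.3, and $F=2^{J/\alpha}\asymp\varepsilon^{-1/\alpha}$.

**No usable correlation.** Let $d=2\sigma$ between all distinct configurations. Then $I_\pi(x)=2\sigma\sqrt{c(x,J)/\pi(x)}$, so $\Gamma_J^2=4\sigma^2C_J$ and

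$$\mathrm{Opt}(\varepsilon,\delta)\asymp C_J\big(1+\sigma^2\varepsilon^{-2}\log(1/\delta)\big).$$

This is the product form familiar from [3, 4], with the confidence dependence of median elimination. In particular, (1) with every gap replaced by $\varepsilon$ is not a valid worst-case bound without further assumptions on the noise.

**Noise that varies gradually with capacity and training.** Take $\kappa(x)=g_x=1$, so that $f_j=2^{j/\alpha}$. Let the capacities $s(x)$ be $1/N,2/N,\dots,1$. For $0<H<1$ and $\gamma>0$, define

$$d((x,j),(y,k))=\sigma\max\big\{|s(x)-s(y)|^H,\ \mathbf 1\{j\ne k\}\min(f_j,f_k)^{-\gamma}\big\}.$$

**Corollary 7.1.** *For this metric, with constants depending only on $\alpha,H,\gamma$,*

$$\mathrm{Opt}(\varepsilon,\delta)\asymp NF+\frac{\sigma^2\log(1/\delta)}{\varepsilon^2}\,T,\qquad T=\Big(\int_0^1\sqrt{\min(N,r^{-1/H})\min(F,r^{-1/\gamma})}\,dr\Big)^2.$$

*Writing $q=1/H+1/\gamma$, there are three regimes:*

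| Regime | Noise multiplier $T$ |
|---|---|
| $q<2$ | $\Theta(1)$ |
| $q=2$ | $\Theta(\log^2\min(N,F))$ |
| $q>2$ | $\Omega(\min(N^H,F^\gamma)^{q-2})$ |

*Proof.* The second term in the definition of $d$ is an ultrametric on rungs, so $d^{1/H}$ is a metric. The shift and the truncations are 1-Lipschitz. Theorem 6.3 therefore applies.

We have $\sigma/2\le D\le\sigma$. Uniformly in $x$ and $0<r\le1$,

$$\chi(x,\sigma r)\asymp\min(F,r^{-1/\gamma}),\qquad N/|B(x,\sigma r)|\asymp\min(N,r^{-1/H}).$$

The uniform measure gives $\Gamma_J^2\lesssim\sigma^2T$. For any $\pi$, Jensen's inequality gives

$$\frac1N\sum_x\pi(B(x,r))^{-1/2}\ge\Big(\frac1N\sum_y\pi(y)|B(y,r)|\Big)^{-1/2}.\tag{7}$$

Averaging $I_\pi(x)$ over $x$ therefore gives the reverse bound.

Finally, put $r_*=\max(N^{-H},F^{-\gamma})$. Above $r_*$, the integrand defining $T$ is $r^{-q/2}$. The integral over $(0,r_*)$ is at least $r_*^{1-q/2}$. It is of exactly that order when $q\le2$, since then $1/H<2$ and $1/\gamma<2$. The three cases follow. ∎

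The critical case shows why a new allocation rule is needed. Median elimination relies on the cost of a round halving when half the arms are removed. At $q=2$, removing every second arm only replaces $\log\min(N,F)$ by $\log\min(N/2,F)$.

**The condition $p>1$ cannot be dropped.** Again take $\kappa(x)=g_x=1$. Place $N=n^2$ arms on a planar square grid of spacing $1/n$. Let $d$ be $\sigma$ times Euclidean distance within each rung, and $2\sigma$ between different rungs. This metric is ladder-regular, and with $p=1$ it has $\Lambda\asymp\log N$.

**Proposition 7.2.** *For this metric and $\delta\le\min(1/8,1/N)$,*

$$\mathrm{Opt}(\varepsilon,\delta)\asymp C_J+\frac{\Gamma_J^2}{\Lambda\,\varepsilon^2}\log\frac1\delta,$$

*with constants depending only on $\alpha$.*

*Proof.* The lower bound is Theorem 4.1. The uniform measure and (7) give

$$\Gamma_J\asymp\sigma\sqrt F\int_0^1\min(n,1/r)\,dr\asymp\sigma\sqrt F\log N.$$

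For the upper bound, compare every adjacent pair at rung $J+5$ on $k$ seeds of its own. Each edge average has sub-Gaussian parameter $\sigma^2/(Nk)$. Any two grid vertices have effective resistance $O(\log N)$ [19]. Equivalently, they are joined by a unit flow whose squared edge values sum to $O(\log N)$.

Weighting the edge averages by this flow gives an unbiased estimate of the difference between the two arms. Its sub-Gaussian parameter is $O(\sigma^2\log N/(Nk))$. Estimate every arm relative to a fixed one within $\varepsilon/4$, take a union bound, and return the empirical best. The cost is

$$O\big(FN+F\sigma^2\varepsilon^{-2}\log N\,\log(N/\delta)\big).$$

For $\delta\le1/N$, this is the claimed bound. ∎

## 8 Discussion, Limitations, and Extensions

**Pairs suffice.** The lower bound lets an algorithm evaluate any number of configurations on a seed, while PACE evaluates two. Under the hypotheses of Theorem 6.3, more elaborate sharing improves the worst-case cost by at most a constant factor.

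**Checkpoints.** Suppose a run can be resumed and reveals all its lower rungs for free. This saves at most a factor of two, because $\sum_{i\le j}c(x,i)\le2c(x,j)$.

**What the worst case covers.** The minimax cost ranges over both the means and the noise laws compatible with $d$. Large gaps or a particular covariance may permit a smaller cost. We do not settle the instance-wise question of [6].

**Modelling restrictions.** The envelope and the noise metric are given, and fidelities lie on the dyadic tolerance ladder. The upper bound covers scores confined to $[0,1]$, as in [1]. The noise term of the lower bound uses Gaussian scores with means in $[0,1]$, and we do not claim it for bounded scores. The numerical constants are large and have not been optimized.

**Open problems.** For arbitrary ladder-regular metrics, our bounds differ by at most $O(1+\log A)$. Proposition 7.2 shows that closing this gap requires a different functional. The cost of learning $d$ during the search is also open.

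## 9 Conclusion

Under the assumptions of Theorem 6.3, selecting an architecture costs one sufficiently long run per candidate, plus $\Gamma^2\varepsilon^{-2}\log(1/\delta)$ to overcome noise. Shared seeds cannot reduce the first term. The second ranges from many repetitions of every long run down to one cheap two-arm test, and the majorizing measure determines it up to a constant factor.
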